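# Incremental Learning Identifies Linear Dynamical Systems: An Analysis of Unregularized Gradient Flow on Linear RNNs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recurrent networks trained on short sequences often remain accurate on long ones, although many solutions of the training problem do not. For linear networks of finite width, this implicit bias has been established only for special teachers, such as symmetric ones, and the theorem for those assumes that training converges. This paper proves both convergence and extrapolation for almost every stable single-input single-output teacher. The algorithm is gradient flow on a dense linear RNN from small initialization, with no penalty, projection or noise. The training length needed does not depend on the width. The proof carries the incremental learning mechanism of matrix sensing (Jin et al., 2023) over to state spaces: the flow activates at most one new state at each saddle, and its plateaus are reduced-order models of the teacher. We also show that the flow stays away from the boundary of the stability region by itself.

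## 1 Introduction

An over-parameterized model can fit its training data in many ways, so the optimizer decides whether it generalizes. Sequence models face a particularly hard version of this question, since they are often run on inputs longer than any seen in training.

The basic test case is the linear recurrent neural network (RNN). A network of width $N$ has parameters $\theta=(A,b,c)\in\mathbb R^{N\times N}\times\mathbb R^N\times\mathbb R^N$. It updates its state by $s_{k+1}=As_k+bu_k$ and outputs $c^\top s_k$. Let the labels come from a stable teacher of order $n$ with impulse response $(h_k)_{k\ge0}$. For white inputs of length $T\le\infty$, the population loss is

$$L_T(\theta)=\frac12\sum_{0\le k<T}\big(h_k-c^\top A^kb\big)^2. \tag{1}$$

We study gradient flow (GF), $\dot\theta=-\nabla L_T(\theta)$, and ask two questions.

*Does GF reach zero loss?* The loss is non-convex, its sublevel sets are not compact, and it need not blow up when $A$ approaches instability. Hardt et al. (2018) proved convergence of a projected method. At width $n$, they require the teacher's reversed characteristic polynomial to map the unit circle into a cone.

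*Does the limit extrapolate?* If $N>T$, a zero of $L_T$ can have an arbitrary response at lag $T$. Cohen-Karlik et al. (2023) proved extrapolation when teacher and student both satisfy $A=A^\top$ and $b=c$, provided that GF converges to zero loss. Such teachers are positive mixtures of real exponentials, and the proof relies on that positivity. To our knowledge, the problem has remained open for general teachers, which may have complex poles and residues of either sign.

Our starting point is the analysis of matrix sensing by Jin et al. (2023). They showed that a wide factorization with small initialization follows, stage by stage, the dynamics of *under-parameterized* factorizations. The loss therefore has to be understood only at low rank. We use the same idea with the number of active states in place of the rank, and a long training horizon in place of restricted isometry.

### 1.1 Our Contributions

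**Theorem 1.1 (Informal version of Theorems 4.1 and 4.2).** *For almost every stable teacher of order $n$ there is a length $T_0$ with the following property. Let $T\ge T_0$ and $N\ge n3^n$, and start GF from a Gaussian initialization of scale $\alpha$. With probability tending to one as $\alpha\to0$, GF stays stable and converges to a zero of $L_T$. The error of the limit over all lags, $\sum_{k\ge0}(h_k-c^\top A^kb)^2$, tends to zero in probability. The same holds at every width $N\ge n$ if the initialization is conditioned on an explicit open cone.*

The length $T_0$ does not depend on $N$. The theorem thus covers $N\gg T$, where only implicit bias can explain extrapolation. It assumes neither symmetry nor convergence. At $N=n$ it gives proper learning on the population loss without the teacher condition or the projection of Hardt et al. (2018).

The result is qualitative. We do not bound $T_0$, the initialization scale or the training time. On their narrower classes, Cohen-Karlik et al. (2023) need only $T>2n$, and Hardt et al. (2018) give polynomial rates.

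**Organization.** Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 states the theorems and key lemmas. Section 5 explains the hardest lemma, and Section 6 lists open questions. The appendix contains all proofs.

## 2 Related work

**Incremental learning.** Li et al. (2021) related small-initialization GF to greedy low-rank learning. Jin et al. (2023), building on Stöger and Soltanolkotabi (2021), described every stage for matrix sensing. Berthier and Pillaud-Vivien (2026) treat mirror flows. These works concern convex losses of a matrix or vector. The loss (1) involves all powers of $A$ up to the horizon.

**Training linear RNNs.** Emami et al. (2021) study infinite width, Cohen-Karlik et al. (2022) memoryless teachers, and Slutzky et al. (2024) diagonal models. Ger and Barak (2026) derive reduced learning equations for low-rank RNNs. Kamber and Parhi (2026) examine how large steps affect length generalization. Tadipatri et al. (2025) promote low order by explicit regularization.

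**Rational approximation.** The static part of our analysis adapts classical results: the interpolation conditions of Meier and Luenberger (1967), unimodality at sufficient order (Söderström and Stoica, 1982), and generic nondegeneracy (Baratchart, 1986). Baratchart et al. (1991) designed a gradient algorithm that raises the order by hand. Our notion of balancedness is the Euclidean norm balancing of Helmke (1993). The new ingredients are the dynamical Lemmas 4.2–4.4.

## 3 Preliminaries

### 3.1 Notations

Let $\mathbb D$ be the open unit disc, $\rho(A)$ the spectral radius, and $\Omega_N=\{\theta:\rho(A)<1\}$. Solutions of GF are taken to be maximal in $\Omega_N$.

We identify a sequence $x$ with the series $\sum_kx_kz^k$. The norms $\|x\|_1,\|x\|_2$ refer to its coefficients, and $\|x\|_\infty$ is its supremum *on the unit circle*. Write $[x,x']=\sum_kx_kx_k'$ and $(Sx)_k=x_{k+1}$. For a monic polynomial $D$ of degree $d$ with roots in $\mathbb D$, put $\tilde D(z)=z^dD(1/z)$ and

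$$K_D=\{x:D(S)x=0\}=\{u/\tilde D:\deg u<d\}.$$

Over $\mathbb C$, this space is spanned by the sequences $(\lambda^k)_k$ at the roots of $D$, together with their $\lambda$-derivatives at multiple roots. Hence, for $x\in\ell^2$,

$$[x,K_D]=0\iff D\mid x, \tag{2}$$

where $D\mid x$ means that $x$ vanishes at the roots of $D$, with multiplicity.

Let $\mathcal P_s\subset\mathbb R^{2s}$ be the open set of real pairs $(p,\chi)$ with $\deg p<s$ and $\chi$ monic of degree $s$ with roots in $\mathbb D$. Such a pair *represents* $G=p/\tilde\chi$. The least possible $s$ is the *order* of $G$, and the corresponding pair is its *minimal pair*. For that pair, the shifts $S^iG$ span $K_\chi$.

The teacher is $H=\sum h_kz^k=p_*/\tilde\chi_*$, with $(p_*,\chi_*)\in\mathcal P_n$. The student is $G_\theta=c^\top(I-zA)^{-1}b$. The *residual* of $G=\sum g_kz^k$ is $R=\sum_{k<T}(h_k-g_k)z^k$, with coefficients $r_k$. GF reads

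$$\dot b=R(A)^\top c,\qquad \dot c=R(A)b,\qquad \dot A=\sum_{i,j\ge0}r_{i+j+1}(A^\top)^ic\,(A^jb)^\top. \tag{3}$$

Throughout, $N_0=n3^n$.

### 3.2 Assumptions

**Definition 3.1.** A pair $(p,\chi)$ is *$T$-stationary* if $\chi^2$ divides its residual.

**Assumption 3.1.** $H$ has order exactly $n\ge1$. For $s<n$, every $\infty$-stationary pair in $\mathcal P_s$ satisfies the following.

- **(A1)** It is a nondegenerate zero of the map $(p,\chi)\mapsto R\bmod\chi^2\in\mathbb R^{2s}$.
- **(A2)** $R$ has no zero at the origin or on the unit circle.
- **(A3)** The zeros of $R/\chi$ in $\mathbb D$ are simple.

**Proposition 3.1.** *Assumption 3.1 holds for Lebesgue-almost every teacher in $\mathcal P_n$.*

All results in Section 4 are under this assumption.

### 3.3 Balancedness

GF conserves the *imbalance*

$$\mu(\theta)=AA^\top-A^\top A+bb^\top-cc^\top.$$

Indeed, for symmetric $X$ the gradient of $\operatorname{tr}(X\mu)$ is $2(XA-AX,Xb,-Xc)$. This is an infinitesimal change of basis, so it is orthogonal to $\nabla L_T$. We call $\theta$ *balanced* if $\mu(\theta)=0$.

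**Lemma 3.1.**

1. *For each $C$, the balanced points with $\rho(A)\le1$ and $|c^\top A^kb|\le C$ for all $k<N$ form a compact set.*
2. *Let $\theta$ be balanced, $\Pi$ the Riesz projector of $A$ for some contour, and $P$ the orthogonal projector onto its range. Put $\beta=\|c^\top\Pi\|$. Then*
$$\|\Pi-P\|+\|PA(I-P)\|+\|\Pi b\|\le C\beta,$$
*where $C$ depends only on the contour and on bounds for $\theta$ and for the resolvent there.*
3. *If $\mu(\theta)\succ0$, then $(A,b)$ is controllable: the vectors $A^kb$ span $\mathbb R^N$.*

The open cone $\{\mu\succ0\}$ is nonempty. For example, $\mu=I$ when $b=\sqrt N e_1$, $c=0$ and $Ae_i=\sqrt{N-i}\,e_{i+1}$.

## 4 Main results

The *idle space* of $\theta$ is

$$\mathcal I(\theta)=\{w:Aw=A^\top w=0,\ b^\top w=c^\top w=0\}.$$

We say that $\theta$ is *supported* on a subspace $V$ if $V^\perp\subset\mathcal I(\theta)$. Such parameters form a flow-invariant copy of the model of width $\dim V$.

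An *orbit leaving* a critical point $x$ is a nonconstant solution that tends to $x$ as $t\to-\infty$. A *chain* is a sequence $x_0=0,\gamma_1,x_1,\dots,\gamma_k,x_k$, with $k\ge0$, in which $\gamma_i$ leaves $x_{i-1}$ and converges to a critical point $x_i\in\Omega_N$. Every point of a chain is balanced.

**Theorem 4.1 (Incremental learning).** *There are $T_0<\infty$ and $\rho_0<1$, depending only on $H$, such that the following holds for all $N\ge1$ and $T_0\le T\le\infty$.*

1. *Every chain has at most $N_0$ orbits and satisfies $\rho(A)\le\rho_0$ throughout. Its first $i$ orbits are supported on a common subspace of dimension at most $i$. Each $G_{x_i}$ either equals $H$, or has order less than $n$ and a $T$-stationary minimal pair.*
2. *For every $\varepsilon>0$ there is $\alpha_0=\alpha_0(H,N,T,\varepsilon)>0$ such that GF with $\|\theta(0)\|\le\alpha_0$ stays in $\Omega_N$ for all time and converges. Its trajectory is within Hausdorff distance $\varepsilon$ of a chain, and its limit is within $\varepsilon$ of the end of that chain.*

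**Theorem 4.2 (Convergence and extrapolation).** *Let $T_0\le T\le\infty$, $N\ge n$ and $\varepsilon>0$. There are $\alpha_0>0$ and a Lebesgue-null set with the following property. Suppose that $\theta(0)$ lies outside the null set, that $\|\theta(0)\|\le\alpha_0$, and that*

$$\text{(a) } N\ge N_0\qquad\text{or}\qquad\text{(b) } \mu(\theta(0))\succ0.$$

*Then GF converges to a point $\theta(\infty)\in\Omega_N$ with*

$$L_T(\theta(\infty))=0\qquad\text{and}\qquad\|G_{\theta(\infty)}-H\|_2\le\varepsilon.$$

### 4.1 Key lemmas

We first describe the landscape at bounded order.

**Lemma 4.1.**

1. *If $\theta\in\Omega_N$ is critical for $L_T$, the minimal pair of $G_\theta$ is $T$-stationary.*
2. *Fix $d$, $C$ and $\rho<1$, and let $T$ be large enough. Consider the $T$-stationary pairs with $\deg\chi\le d$, roots of modulus at most $\rho$, and $\|p/\tilde\chi\|_2\le C$. At most $N_0$ of them fail to represent $H$. Each of those has $\deg\chi<n$, satisfies (A2) and (A3), and has a residual with at most $2n-2$ zeros in $\mathbb D$. For $T=\infty$ the three restrictions are unnecessary.*

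The next lemma is the counterpart of the bound on the orthogonal component in Jin et al. (2023).

**Lemma 4.2 (One state per saddle).** *Let $x\in\Omega_N$ be a balanced critical point of $L_T$ with $R(0)\ne0$. Along any orbit leaving $x$, the idle space is a fixed subspace of $\mathcal I(x)$ of codimension at most one.*

The last two lemmas address a difficulty that matrix sensing does not have.

**Lemma 4.3 (Stability is preserved).** *For $T=\infty$, every balanced solution exists for all positive time and converges to a critical point in $\Omega_N$.*

**Lemma 4.4 (Uniform margin).** *For each $N$ there are $T_1<\infty$ and $\rho_1<1$ such that, for $T_1\le T\le\infty$, we have $\rho(A)\le\rho_1$ on every chain and on every orbit leaving the end of a chain.*

### 4.2 Proof outline

We apply Lemma 4.4 at the single width $N_0$. There, Lemma 4.1 allows at most $N_0$ plateaus with positive loss. By Lemma 4.2, each plateau activates at most one new state. So a chain in a network of any width fits inside width $N_0$, which is why $T_0$ does not depend on $N$.

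The Łojasiewicz inequality shows that trajectories from small initialization follow chains. If a chain ends away from the teacher, the trajectory converges to a strict saddle. That happens only for a null set of initializations. Appendix F gives the details.

## 5 Proof sketch of Lemma 4.3

A pole can approach the unit circle at bounded loss if its residue vanishes fast enough. The obstruction must therefore come from the dynamics.

Consider one state with pole $1-y$ and response $f_k=\beta^2(1-y)^k$. Its Hankel norm is $\Delta\asymp\beta^2/y$. The pole's own energy pushes it inward at speed about $\Delta^2$. The teacher pulls it outward at speed $O(\beta^2)=O(y\Delta)$. Hence $\dot y\ge\Delta^2/2-O(y^2)$.

In general, several poles may collide and $A$ need not be normal. Balancedness gives a resolvent identity that controls the resulting errors, and the same estimate holds up to terms of order $y(\|\dot\theta\|+\|\dot\theta\|^2)$. We then absorb the $O(y^2)$ term, using the Łojasiewicz inequality if the loss tends to zero and (A2) otherwise. The trajectory has finite length, so $\log y$ stays bounded below.

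## 6 Conclusion

Small initialization makes a linear RNN activate its states one at a time. For almost every stable teacher, this suffices for identification from a horizon independent of the width. Quantitative bounds, finite step sizes and multiple inputs remain open. We also do not know whether Theorem 4.2(a) holds for all $N\ge n$. The width $n3^n$ serves only to keep an idle state in reserve.

## References

- Bah, B., Rauhut, H., Terstiege, U., Westdickenberg, M. (2022). Learning deep linear neural networks: Riemannian gradient flows and convergence to global minimizers. *Information and Inference* 11.
- Baratchart, L. (1986). Existence and generic properties of $L^2$ approximants for linear systems. *IMA J. Math. Control Inform.* 3.
- Baratchart, L., Cardelli, M., Olivi, M. (1991). Identification and rational $L^2$ approximation: a gradient algorithm. *Automatica* 27.
- Berthier, R., Pillaud-Vivien, L. (2026). Incremental learning in mirror flows. arXiv:2606.23198.
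- Boyd, S., Doyle, J. (1987). Comparison of peak and RMS gains for discrete-time systems. *Systems & Control Letters* 9.
- Cohen-Karlik, E., Ben David, A., Cohen, N., Globerson, A. (2022). On the implicit bias of gradient descent for temporal extrapolation. arXiv:2202.04302.
- Cohen-Karlik, E., Menuhin-Gruman, I., Giryes, R., Cohen, N., Globerson, A. (2023). Learning low dimensional state spaces with overparameterized recurrent neural nets. *ICLR*.
- Emami, M., Sahraee-Ardakan, M., Pandit, P., Rangan, S., Fletcher, A. (2021). Implicit bias of linear RNNs. *ICML*.
- Ger, Y., Barak, O. (2026). Learning reveals invisible structure in low-rank RNNs. arXiv:2605.04115.
- Hardt, M., Ma, T., Recht, B. (2018). Gradient descent learns linear dynamical systems. *JMLR* 19.
- Helmke, U. (1993). Balanced realizations for linear systems: a variational approach. *SIAM J. Control Optim.* 31.
- Jin, J., Li, Z., Lyu, K., Du, S. S., Lee, J. D. (2023). Understanding incremental learning of gradient descent: a fine-grained analysis of matrix sensing. arXiv:2301.11500.
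- Kamber, A., Parhi, R. (2026). Large learning rates impair length generalization. arXiv:2611.35584.
- Kurdyka, K. (1998). On gradients of functions definable in o-minimal structures. *Ann. Inst. Fourier* 48.
- Li, Z., Luo, Y., Lyu, K. (2021). Towards resolving the implicit bias of gradient descent for matrix factorization: greedy low-rank learning. *ICLR*.
- Łojasiewicz, S. (1984). Sur les trajectoires du gradient d'une fonction analytique. *Seminari di Geometria*, Bologna.
- Meier, L., Luenberger, D. (1967). Approximation of linear constant systems. *IEEE Trans. Automat. Control* 12.
- Slutzky, Y., Alexander, Y., Razin, N., Cohen, N. (2024). The implicit bias of structured state space models can be poisoned with clean labels. arXiv:2410.10473.
- Söderström, T., Stoica, P. (1982). Some properties of the output error method. *Automatica* 18.
- Stöger, D., Soltanolkotabi, M. (2021). Small random initialization is akin to spectral learning. *NeurIPS*.
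- Tadipatri, U. K. R., Haeffele, B., Agterberg, J., Ziemann, I., Vidal, R. (2025). Nonconvex linear system identification with minimal state representation. arXiv:2504.18791.

# Appendix

## A Preliminaries

We use three known results.

**(F1)** (Łojasiewicz, 1984.) If $F$ is real analytic near $x$, then $|F-F(x)|^\vartheta\le C\|\nabla F\|$ near $x$ for some $\vartheta\in(0,1)$. Thus nearby critical points have value $F(x)$. The length of a piece of GF near $x$ is at most the decrease of $\Psi=C'\operatorname{sign}(F-F(x))|F-F(x)|^{1-\vartheta}$ along it. A forward or backward trajectory that stays in a compact subset of the domain has finite length and converges to a critical point.

**(F2)** (Kurdyka, 1998.) If $F$ is $C^1$ and semialgebraic on a bounded open set, there are $C,\delta>0$ and $\vartheta\in(0,1)$ such that $F^\vartheta\le C\|\nabla F\|$ wherever $0<F<\delta$.

**(F3)** (Center-stable manifold theorem; see Bah et al., 2022.) For smooth $F$, the initial points from which GF converges to a *strict saddle*, meaning a critical point with a negative Hessian eigenvalue, form a null set.

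The function $L_\infty$ is rational on $\Omega_N$, by the Lyapunov equation. Also, $L_T\to L_\infty$ with all derivatives, uniformly on compact subsets of $\Omega_N$.

**Proof of Lemma 3.1.** If $P$ is the orthogonal projector onto an $A$-invariant subspace of $\mathbb C^N$, then $AP=PAP$. This gives

$$\operatorname{tr}(P\mu)=\|PA(I-P)\|_F^2+\|Pb\|^2-\|Pc\|^2. \tag{4}$$

*Part 1.* The set is closed. If it were unbounded, normalizing and passing to a limit would give a balanced point of norm one with $A$ nilpotent and $c^\top A^kb=0$ for all $k$. Apply (4) to the span of the $A^kb$. There $Pc=0$, so $b=Pb=0$. Then $\operatorname{tr}\mu=0$ gives $c=0$. Now $A$ is normal and nilpotent, so $A=0$, a contradiction.

*Part 2.* We have $\|Pc\|=\|c^\top\Pi P\|\le\beta$. By (4), $\|PA(I-P)\|$ and $\|Pb\|$ are at most $\beta$. With respect to $P$, the matrix $A$ is block triangular with diagonal blocks $A_1,A_2$ and off-diagonal block $A_{12}=O(\beta)$. The only nonzero block of $\Pi-P$ is $\frac1{2\pi i}\oint(z-A_1)^{-1}A_{12}(z-A_2)^{-1}dz=O(\beta)$. The bound on $\Pi b$ follows.

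*Part 3.* The triple $(A^\top,c,b)$ has imbalance $-\mu$. Apply (4) to it and to the orthogonal complement of the span of the $A^kb$. This gives $-\operatorname{tr}(P\mu)\ge0$, so $P=0$. ∎

## B Proofs for the landscape results

For $T=\infty$ and $(p,\chi)\in\mathcal P_s$, we have

$$R=\frac{\nu}{\tilde\chi\tilde\chi_*},\qquad \nu=p_*\tilde\chi-p\tilde\chi_*,\qquad\deg\nu<n+s. \tag{5}$$

**Proof of Proposition 3.1.** Teachers of order less than $n$ lie in the zero set of a resultant, and we discard them. At any other teacher, the first variations of $H$ fill $\{u/\tilde\chi_*^2:\deg u<2n\}$, by coprimality. Hence $H\mapsto H\bmod D$ is a submersion for every real monic $D$ of degree at most $2n$ with roots in $\overline{\mathbb D}$. Taking $D=\chi^2$, the parametric Sard theorem gives (A1) for almost every teacher.

Suppose that (A2) or (A3) fails. Then the nonzero polynomial $\nu$ is divisible by one of the following:

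- $D=\chi^2$, where $\chi(0)=0$ or $\chi$ has a multiple root;
- $D=z\chi^2$, $(z\pm1)\chi^2$, or $(z^2-2az+1)\chi^2$ with $|a|<1$;
- $D=\phi^2\chi^2$, where $\phi$ is real and monic of degree one or two, with roots in $\mathbb D$;
- $D=\phi\chi^2$, where $\phi$ is such a polynomial and divides $\chi$.

In each case $(p,\chi,D)$ ranges over a semialgebraic set of dimension less than $\deg D$. For a fixed triple, the teachers with $D\mid\nu$ have codimension $\deg D$. Their union therefore has dimension less than $2n$. ∎

**Proof of Lemma 4.1.** *Part 1.* Write $G=G_\theta$. Differentiating $L_T$ in the directions $\delta b=A^ib$ and $\delta A=A^ibc^\top A^j$ gives

$$[R,S^iG]=0,\qquad[R,\;z\cdot S^iG\cdot S^jG]=0\qquad(i,j\ge0). \tag{6}$$

The shifts span $K_\chi$, so the test sequences in (6) span $K_{\chi^2}$. Now apply (2).

*Part 2, $T=\infty$.* If $s\ge n$, then $\deg\nu<2s$, so stationarity forces $\nu=0$. If $s<n$, stationarity means that $p_*\tilde\chi-\chi^2\xi=p\tilde\chi_*$ for some $\xi$ of degree less than $n-s$. Eliminating $p$ linearly leaves $n$ equations of degree at most three in the $n$ coefficients of $(\chi,\xi)$.

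By (A1), each stationary pair gives an isolated complex solution. Bézout's theorem allows at most $3^n$ of these for each $s$, hence at most $N_0$ in all. The bound on the number of zeros follows from (5).

*Part 2, finite $T$.* For each $s\le d$, the pairs considered lie in a compact subset of $\mathcal P_s$. Near that set, the truncated residuals converge to the full ones on a disc of radius greater than one, together with their derivatives in $(p,\chi)$.

For $s\ge n$, consider the linear map sending a polynomial $\nu$ of degree less than $n+s$ to the truncation of $\nu/(\tilde\chi\tilde\chi_*)$ modulo $\chi^2$. It is injective for $T=\infty$. By compactness it is injective for all large $T$, uniformly in $\chi$. Thus $\nu=0$ again.

For $s<n$, the maps in (A1) converge in $C^1$. For large $T$, every stationary pair is therefore close to an $\infty$-stationary pair, and at most one is close to each. Hurwitz's theorem transfers (A2), (A3) and the number of zeros. ∎

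## C Proof of Lemma 4.2

We first write (3) in the multiplicative form familiar from matrix factorization. Put

$$U=\begin{pmatrix}c^\top\\A\end{pmatrix},\qquad V=\begin{pmatrix}b^\top\\A^\top\end{pmatrix},\qquad \Xi=\sum_{i,j\ge0}r_{i+j}\,o_is_j^\top,$$

where $o_0=s_0=(1,0)\in\mathbb R\times\mathbb R^N$, and $o_i=(0,(A^\top)^{i-1}c)$ and $s_i=(0,A^{i-1}b)$ for $i\ge1$. Since $s_j^\top V=(A^jb)^\top$ and $o_i^\top U=c^\top A^i$, equation (3) becomes

$$\dot W=MW,\qquad W=\begin{pmatrix}U\\V\end{pmatrix},\qquad M=\begin{pmatrix}0&\Xi\\\Xi^\top&0\end{pmatrix}.$$

Thus $\mathcal I(\theta)=\ker W$ is constant along the orbit. By continuity it is contained in $\mathcal I(x)$.

**Only one direction expands.** Near $x$, let $\Pi$ be the Riesz projector for the eigenvalues near zero. Since $R(0)\ne0$, the matrix $R(A)$ is boundedly invertible on its range. Hence

$$\|\Pi b\|+\|c^\top\Pi\|=O(\|\dot\theta\|).$$

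At $x$ both terms vanish. By Lemma 3.1(2), the range of $\Pi$ then reduces $A$ and is orthogonal to $b$ and $c$. On this range $A$ is normal and nilpotent, hence zero. So at $x$, $\Pi$ is the orthogonal projector onto $\mathcal I(x)$, and $A$ is invertible on $\mathcal I(x)^\perp$.

It follows that the map $(v,w)\mapsto(0,\Pi^\top v)+Vw$, from $\mathcal I(x)\times\mathcal I(x)^\perp$ to $\mathbb R^{N+1}$, is bounded below near $x$. Its range is a hyperplane. Moreover,

$$\Xi(0,\Pi^\top v)=O(\|\Pi b\|\|v\|),\qquad \Xi Vw=\dot Uw.$$

The second singular value of $\Xi$ is therefore $O(\|\dot\theta\|)$, while the first is at least $|r_0|$. So near $x$, the top eigenvalue $\kappa>0$ of $M$ is simple, and all other eigenvalues are at most $C\|\dot\theta\|$. Its unit eigenvector $e$ depends smoothly on $\theta$, so $\|\dot e\|\le C\|\dot\theta\|$.

**Conclusion.** By (F1), $\delta=\int_{-\infty}^{t_0}\|\dot\theta\|$ tends to zero as $t_0\to-\infty$. Suppose that the codimension is at least two. Then there is $w\in\mathcal I(x)$ such that $\xi=Ww$ is nonzero and $\xi(t_0)\perp e(t_0)$. We have $\dot\xi=M\xi$ and $\xi(-\infty)=0$.

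Write $\xi=ae+\xi_\perp$ with $\xi_\perp\perp e$, and let $Z=\sup_{t\le t_0}\|\xi\|$. Integrating $\dot a=\kappa a+\langle\xi,\dot e\rangle$ backward from $t_0$ gives $|a|\le C\delta Z$. Also,

$$\tfrac12\tfrac d{dt}\|\xi_\perp\|^2=\langle\xi_\perp,M\xi_\perp\rangle-a\langle\xi_\perp,\dot e\rangle\le C\|\dot\theta\|Z^2.$$

Integrating this from $-\infty$ yields $Z^2\le C(\delta+\delta^2)Z^2$, which is impossible for small $\delta$. ∎

## D Proof of Lemma 4.3

Let $\theta(t)$, $0\le t<t_+$, be a nonconstant balanced solution. Write $L=L_\infty(\theta(t))$, $\ell=\lim L$ and $\omega=\|\dot\theta\|$. The solution is bounded by Lemma 3.1(1). By (F2), $(L-\ell)^\vartheta\le C\omega$ near $t_+$. Since $\dot L=-\omega^2$, both $\omega$ and $\omega^2$ are integrable. Thus $\theta$ has a limit $\theta_\infty$. If $\theta_\infty\in\Omega_N$, we are done.

Suppose instead that $A_\infty$ has an eigenvalue $\zeta$ with $|\zeta|=1$, of algebraic multiplicity $m$. From now on $t$ is close to $t_+$, and $\lesssim$ hides constants independent of $t$. Let $\Pi$ be the Riesz projector for the eigenvalues $\lambda_1,\dots,\lambda_m$ of $A$ that tend to $\zeta$. Put $Q=I-\Pi$ and

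$$y=\sum_i\big(1-\operatorname{Re}\bar\zeta\lambda_i\big),\quad \beta=\|c^\top\Pi\|,\quad f_k=c^\top A^k\Pi b,\quad \Delta^2=\sum_k(k+1)|f_k|^2.$$

Then $y>0$ and $y\to0$. We will contradict this by bounding $\dot y/y$ below by an integrable function.

### D.1 Sequences with poles near $\zeta$

Let $K$ be the complex space $K_D$ for $D=\prod_i(z-\lambda_i)^2$. On $K$, the shift is a contraction with eigenvalues $\lambda_i$, each counted twice. Hence, as operators on $K$,

$$\|S-\zeta\|_F^2\le4y,\qquad\operatorname{tr}(I-S^*S)\le2\sum_i(1-|\lambda_i|^2)\le4y.$$

Since $|x_0|^2=\|x\|_2^2-\|Sx\|_2^2$, there is a sequence $\kappa$ with $\|\kappa\|_2\le2\sqrt y$ and $x_0=[x,\kappa]$ for all $x\in K$. Then $x_k=[S^kx,\kappa]$. So $x$ is the image of $\kappa$ under the Hankel matrix of $x$, whose operator norm is at most $\|x\|_\infty$. For $x\in K$ and all $k$, we obtain

$$\|(S-\zeta)x\|_2+|x_k|\lesssim\sqrt y\,\|x\|_2,\qquad\|x\|_2\lesssim\sqrt y\,\|x\|_\infty. \tag{7}$$

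The Hankel matrix of $f$ has rank at most $m$ and Frobenius norm $\Delta$. Its diagonal and superdiagonal list all the $f_k$, and each has $\ell^1$ norm at most the nuclear norm (compare Boyd and Doyle, 1987). Together with (7), this gives

$$\|f\|_\infty\le\|f\|_1\lesssim\Delta,\qquad\|f\|_2\lesssim\sqrt y\,\Delta,\qquad|f_k|\lesssim y\Delta. \tag{8}$$

### D.2 The regular part of the residual

Let $E=R+\bar f$, where $\bar f$ has coefficients $\overline{f_k}$. Fix a small closed disc about $\zeta$ that contains no other zero of $\tilde\chi_*(z)\det(I-zA_\infty)$. Because $G_\theta$ is real, $E$ is analytic on this disc. The rational function $\bar f$ has all its poles inside the disc and vanishes at infinity. So $E$ is the Cauchy integral of $R$ over the boundary circle.

On that circle $|R|\lesssim\sqrt L$. Indeed, the denominator $\tilde\chi_*\det(I-zA)$ is bounded below there, and the numerator has bounded degree and coefficients $O(\|R\|_2)$. Hence $|E|+|E'|\lesssim\sqrt L$ on a smaller disc.

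For $x\in K$, put $\hat x(w)=\sum_kx_kw^{-k-1}$. This is a rational function with denominator $D$, whose numerator is linear in $x_0,\dots,x_{2m-1}$. We have $[E,x]=\frac1{2\pi i}\oint E\hat x$ over a small fixed circle about $\zeta$, and likewise for $E'$. Therefore

$$|[E,x]|+|[E',x]|\lesssim\sqrt L\,\max_{k<2m}|x_k|. \tag{9}$$

In particular $\|f\|_2^2=[E,f]-[R,f]\lesssim\|f\|_2$, so $\|f\|_2\lesssim1$.

### D.3 A resolvent bound from balancedness

For $|w|=1$, put $M=w-A$, $u=c^\top\Pi M^{-1}$ and $v=M^{-1}\Pi b$. Balancedness says that

$$MM^*+bb^\top=M^*M+cc^\top.$$

Evaluate this identity on the row $u$ and on the column $v$. Since $ub=c^\top v=\hat f(w)$, we get

$$\|uM^*\|^2+|uc|^2=\beta^2+|\hat f(w)|^2,\qquad\|M^*v\|^2\le\|\Pi b\|^2+|\hat f(w)|^2.$$

For $w$ on a fixed small arc about $\zeta$, the matrix $M^{-1}Q$ is bounded, and $Q^*=M^*(M^{-1}Q)^*=(M^{-1}Q)^*M^*$. Off this arc, $\|u\|+\|v\|\lesssim\beta$. By (8) and Lemma 3.1(2), on the whole unit circle,

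$$\|uQ^*\|+\|Q^*v\|+|uc|\lesssim\beta+\Delta. \tag{10}$$

The sequence $x_k=c^\top\Pi A^k\Pi^*c$ lies in $K$. It has $x_0=\beta^2$ and $\hat x=uc-uQ^*c$. So (7) and (10) give

$$\beta^2\lesssim y(\beta+\Delta). \tag{11}$$

### D.4 The velocity of the poles

For a complex matrix $X$, define the sequence $x^X$ by $\widehat{x^X}=c^\top M^{-1}XM^{-1}b$. By (3), $[R,x^X]=\operatorname{tr}(X^\top\dot A)$. Since $\frac d{dt}\operatorname{tr}(A\Pi)=\operatorname{tr}(\Pi\dot A)$, conjugation gives

$$\dot y=-\operatorname{Re}\big(\zeta[R,x^{\Pi^*}]\big).$$

Write $\Pi^*=\Pi+X$. Lemma 3.1(2) gives $\|X\|\lesssim\beta$. We have $x^\Pi_k=kf_{k-1}$, so $[E,x^\Pi]=[E',f]$. By (7) and the identity $\sum_j\|S^jf\|_2^2=\Delta^2$,

$$\operatorname{Re}\big(\zeta[\bar f,x^\Pi]\big)=\sum_{j\ge0}\operatorname{Re}\langle\zeta S^jf,S^{j+1}f\rangle\ge(1-C\sqrt y)\Delta^2.$$

Consequently,

$$\dot y\ge(1-C\sqrt y)\Delta^2-|[E',f]|-|[R,x^X]|. \tag{12}$$

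We claim two bounds on the last term:

$$|[R,x^X]|\lesssim\beta\omega,\qquad|[R,x^X]|\lesssim\beta^2+\beta^2\omega+\sqrt y\,(\beta+\Delta)^2. \tag{13}$$

The first is immediate. For the second, split $X$ into four blocks.

- The block $QXQ=(Q\Pi^*)(\Pi^*Q)=(QX)(XQ)$ has norm $O(\beta^2)$. It contributes $O(\beta^2\omega)$.
- The block $\Pi X\Pi=-\Pi Q^*\Pi$ gives a sequence in $K$ with transform $-(uQ^*)(Q^*v)$. By (10), this is $O((\beta+\Delta)^2)$.
- For the block $\Pi XQ=-\Pi Q^*Q$, solve $AY-YA=\Pi XQ$ with $Y=\Pi YQ$. The two spectra are separated, so $\|Y\|\lesssim\beta$. The transform of this block is
$$-uQ^*QM^{-1}b=uYb-c^\top YM^{-1}b.$$
The last term pairs with $R$ to give $c^\top Y\dot c=O(\beta^2\omega)$. The term $uYb$ is the transform of a sequence in $K$. On the arc it is $O(\beta+\Delta)$, by the displayed identity and (10). Off the arc it is $O(\beta^2)$.
- The block $QX\Pi=-QQ^*\Pi$ is handled in the same way, with the roles of $b$ and $c$ exchanged.

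Thus $[R,x^X]=[R,x]+O(\beta^2\omega)$, where $x\in K$ and $\|x\|_\infty\lesssim(\beta+\Delta)+(\beta+\Delta)^2$. The first $2m$ entries of $x$ are $O(\beta^2)$, since each term contains at least two factors of size $O(\beta)$. By (7) and (9),

$$|[R,x]|\le|[E,x]|+\|f\|_2\|x\|_2\lesssim\beta^2+\sqrt y\,\|f\|_2\|x\|_\infty.$$

As $\|f\|_2\lesssim\min\{1,\Delta\}$, the claim (13) follows.

Now fix a large constant $\Lambda$. When $\beta\ge\Lambda y$, inequality (11) gives $\beta^2\lesssim y\Delta$, $\beta\lesssim\Delta/\Lambda$ and $y\lesssim\Delta/\Lambda^2$, with constants independent of $\Lambda$. Then (8), (9), (12) and the second bound in (13) yield

$$\dot y\ge\tfrac12\Delta^2-Cy^2\omega^2. \tag{14}$$

When $\beta<\Lambda y$, the first bound in (13) yields

$$\dot y\ge\tfrac34\Delta^2-|[E',f]|-Cy\omega. \tag{15}$$

Since $|[E',f]|\lesssim\sqrt L\,y\Delta$, in both cases

$$\dot y\ge\tfrac12\Delta^2-Cy(L+\omega+\omega^2). \tag{16}$$

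### D.5 Concluding the proof

If $t_+<\infty$, then $L+\omega+\omega^2$ is integrable, so (16) contradicts $y\to0$. The same holds if $\ell=0$, because then $L\lesssim L^\vartheta\lesssim\omega$.

It remains to treat $t_+=\infty$ and $\ell>0$. Choose $t_j\to\infty$ with $\omega(t_j)\to0$. Since $|\dot y|\lesssim\omega$, inequality (16) gives $\Delta(t_j)\to0$. This holds for each eigenvalue of $A_\infty$ on the unit circle. By (8), $G_{\theta(t_j)}\to G_{\theta_\infty}$ in $\ell^1$.

At time $t_j$, each expression in (6) is $O(\omega(t_j))$, so (6) holds in the limit. Hence the minimal pair of $G_{\theta_\infty}$ is stationary. Its residual $R_\infty$ has $\|R_\infty\|_2^2=2\ell>0$. Lemma 4.1(2) and (A2) give $R_\infty(\zeta)\ne0$.

The Cauchy formula of Section D.2 shows that $E\to R_\infty$ near $\zeta$. So $\psi=E'/E$ is analytic and bounded on a fixed disc about $\zeta$. Put $x_k=c^\top A^k\psi(A)\Pi b$, that is, $x=\psi(S)f$. Then $[E',f]=[E,x]$. We have $\|x\|_2\lesssim\|f\|_2$ by (7), and $|[R,x]|=|\dot b^\top\psi(A)\Pi b|\lesssim\beta\omega$. Therefore, when $\beta<\Lambda y$,

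$$|[E',f]|\le|[R,x]|+|[\bar f,x]|\lesssim y\omega+y\Delta^2.$$

With (14) and (15), this gives $\dot y\ge-Cy(\omega+\omega^2)$, which again contradicts $y\to0$. ∎

## E Proof of Lemma 4.4

Suppose the lemma fails. Then there are $T_j\to\infty$, with $T_j=\infty$ allowed, and curves $\mathcal C_j$ of the following kind. Each starts at the origin, follows a chain of $L_{T_j}$ and possibly one further orbit, and stops at a point whose spectral radius tends to one with $j$.

Call a point of $\Omega_N$ *accessible* if it is a subsequential limit of points of the $\mathcal C_j$. Accessible points are balanced and form a closed subset of $\Omega_N$ containing the origin. By continuous dependence, this set is forward invariant under GF for $L_\infty$.

By Lemma 4.1, $L_\infty$ has finitely many critical values. Choose an accessible critical point $x$ of least loss. By Lemma 4.3, no accessible point has smaller loss. Pass to a subsequence with $\theta_j\in\mathcal C_j$ and $\theta_j\to x$.

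**Case 1: $L_\infty(x)=0$.** Let $\nu(\theta)$ be the coefficient vector of the polynomial $(H-G_\theta)\tilde\chi_*\det(I-zA)$. It depends polynomially on $\theta$. We have $L_T=\frac12\nu^\top B_T(\theta)\nu$, where $B_T$ is the Gram matrix of the truncations of $z^i/(\tilde\chi_*\det(I-zA))$ for $i<n+N$. Near $x$, $B_T\to B_\infty\succ0$ in $C^1$.

Apply (F1) to $F(\theta,B)=\frac12\nu(\theta)^\top B\nu(\theta)$ at $(x,B_\infty(x))$. At $B=B_T(\theta)$, both $\nabla_BF$ and $\nabla L_T-\nabla_\theta F$ are $O(\|\nu\|^2)=O(L_T)$. These terms are negligible compared with $L_T^\vartheta$. So $L_T^\vartheta\le C\|\nabla L_T\|$ on a fixed neighborhood of $x$, uniformly for large $T$. The part of $\mathcal C_j$ after $\theta_j$ then has length tending to zero, a contradiction.

**Case 2: $L_\infty(x)>0$.** Fix $\rho'$ strictly between the spectral radius of $x$ and one. Let $\sigma_j$ be the arc of $\mathcal C_j$ from $\theta_j$ to the first later point of spectral radius $\rho'$. By Lemma 3.1(1), these arcs lie in a compact subset of $\Omega_N$. A subsequence has a connected Hausdorff limit $\Gamma$.

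By monotonicity of the loss and the choice of $x$, $L_\infty$ is constant on $\Gamma$. So the loss decreases by $o(1)$ along $\sigma_j$. Every point of $\Gamma$ is critical, since otherwise its forward trajectory would contain accessible points of smaller loss. By Lemma 4.1 and connectedness, all points of $\Gamma$ have the same residual $R$. Let $\mathcal Z$ be its finite zero set in $\mathbb D$.

We show that the spectrum of $A$ is constant on $\Gamma$. This is a contradiction, because $\Gamma$ contains both $x$ and a point of spectral radius $\rho'$.

Choose $x'\in\Gamma$ with the largest number of eigenvalues outside $\mathcal Z$, counted with multiplicity. Let $\Gamma'$ be the compact set of points of $\Gamma$ with the same characteristic polynomial as $x'$. Enclose those eigenvalues in small closed discs in $\mathbb D\setminus\mathcal Z$. On a small compact neighborhood $\mathcal U$ of $\Gamma'$, let $\Pi$ be the associated Riesz projector, and put

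$$\Phi(\theta)=\big(\operatorname{tr}A^k\Pi\big)_{k=1}^N.$$

At a point of $\Gamma\cap\mathcal U$, the eigenvalues outside the discs lie in $\mathcal Z$, by maximality. For small $\mathcal U$ they therefore equal those of $x'$. The eigenvalues inside the discs are determined by $\Phi$. Hence

$$\Gamma\cap\mathcal U\cap\{\Phi=\Phi(x')\}=\Gamma'. \tag{17}$$

For small $\mathcal U$ and large $j$, the residual of each point of $\mathcal U$ is bounded away from zero on the discs. So (3) gives $\beta=\|c^\top\Pi\|\le C\|\dot\theta\|$. At balanced points, Lemma 3.1(2) gives $\|c^\top A^iP\|+\|PA^ib\|\le C\beta\|A^i\|$. Thus $\|P\dot AP\|\le C\beta^2$, by (3). Since $A^{k-1}\Pi=PA^{k-1}P+O(\beta)$,

$$\Big|\tfrac d{dt}\operatorname{tr}A^k\Pi\Big|=k\,\big|\operatorname{tr}(A^{k-1}\Pi\dot A)\big|\le C(\beta^2+\beta\|\dot\theta\|)\le-C'\tfrac d{dt}L_{T_j}.$$

So $\Phi$ changes by $o(1)$ along any subarc of $\sigma_j$ inside $\mathcal U$.

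If $\Gamma\ne\Gamma'$, take $\mathcal U$ so small that it does not contain $\Gamma$. Then $\sigma_j$ has a subarc in $\mathcal U$ joining a point that tends to $x'$ with a point of $\partial\mathcal U$. In the limit we get a point of $\Gamma\cap\partial\mathcal U$ with $\Phi=\Phi(x')$. This contradicts (17), so $\Gamma=\Gamma'$. ∎

## F Proofs for Theorems 4.1 and 4.2

Apply Lemma 4.4 at width $N_0$ to obtain $\rho_0<1$ and $T_0\ge N_0$. By Lemma 3.1(1), all the points covered by Lemma 4.4 lie in one compact set $\mathcal K\subset\Omega_{N_0}$. Enlarge $T_0$ so that Lemma 4.1(2) applies with

$$d=N_0,\qquad\rho=\tfrac12(1+\rho_0),\qquad C=1+\max_{\theta\in\mathcal K}\|G_\theta\|_2.$$

These choices depend only on $H$. Now fix any $N$ and $T\ge T_0$.

**Proof of Theorem 4.1.** *Part 1.* We use induction, starting from the empty chain. Suppose that a chain ending at $x_i$ is supported on a subspace of dimension at most $i\le N_0$. It is then a copy of a chain of width $N_0$, so Lemmas 4.1 and 4.4 apply to it.

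If $G_{x_i}=H$, the loss vanishes and no orbit leaves $x_i$. Otherwise $x_0,\dots,x_i$ have distinct losses, and none of them realizes $H$. Lemma 4.1 then gives

$$i+1\le N_0\qquad\text{and}\qquad R(0)\ne0\ \text{at }x_i. \tag{18}$$

By Lemma 4.2, an orbit leaving $x_i$ enlarges the support by at most one dimension. The chain together with this orbit is therefore again a copy of a curve in $\mathcal K$. By (F1), the orbit converges in $\Omega_N$ and extends the chain. This completes the induction.

*Part 2.* We use the standard compactness argument for broken gradient trajectories. It suffices to show that any sequence of solutions with $\theta_j(0)\to0$ has a subsequence converging to a chain in the stated sense. Suppose that we have followed a chain up to $x_i$, with $\theta_j(t_j)\to x_i$. Initially $i=0$ and $t_j=0$.

If $\sup_{t\ge t_j}\|\theta_j(t)-x_i\|\to0$ along a subsequence, then these solutions converge by (F1). Their limits tend to $x_i$, and we stop.

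Otherwise, pass to a subsequence and fix a small closed ball about $x_i$ on which (F1) holds, such that each $\theta_j$ reaches its boundary at a first time $\tau_j>t_j$. We may assume that $\theta_j(\tau_j)$ converges. Since $x_i$ is an equilibrium, $\tau_j-t_j\to\infty$. Thus $\theta_j(\tau_j+\cdot)$ converges to a solution $\gamma$ that stays in the ball at negative times.

By (F1), $\gamma$ converges backward to a critical point in the ball, so $\Psi(\gamma(-t))\to0$ as $t\to\infty$. The length of $\theta_j$ on $[t_j,\tau_j-t]$ is at most $|\Psi(\gamma(-t))|+o(1)$. Hence $\gamma$ leaves $x_i$, and the arcs $\theta_j([t_j,\tau_j])$ converge to $\{x_i\}\cup\gamma((-\infty,0])$.

By Part 1, $\gamma$ converges to a critical point $x_{i+1}$. By continuous dependence, the $\theta_j$ follow $\gamma$ up to new times $t_j$ with $\theta_j(t_j)\to x_{i+1}$. The process stops after at most $N_0$ steps. ∎

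**Proof of Theorem 4.2.** Take the null set from (F3). Consider initializations outside it that tend to zero and satisfy (a) or (b). By the preceding proof, along a subsequence their limits $\theta_j(\infty)$ tend to the end $x$ of a chain.

If $G_x=H$, then $L_T(\theta_j(\infty))=0$ for large $j$, by (F1). Also $\|G_{\theta_j(\infty)}-H\|_2\to0$, by continuity on $\Omega_N$. So it suffices to exclude $G_x\ne H$. We show that in this case $\theta_j(\infty)$ is a strict saddle for large $j$, contrary to the choice of the null set.

*Case (a).* By (18), $x$ is supported on fewer than $N$ dimensions, so it has an idle unit vector $w$. Replace $(b,c)$ by $(b+\tau w,\ c+\tau\operatorname{sign}(r_0)w)$. Only the response at lag zero changes, and the loss changes by $-|r_0|\tau^2+\tau^4/2$. The Hessian thus has a negative eigenvalue at $x$, and hence at all nearby points.

*Case (b).* Write $\theta=\theta_j(\infty)$ and let $R$ be its residual. The imbalance is conserved, so $(A,b)$ is controllable by Lemma 3.1(3). Since $R(A)b=0$, the characteristic polynomial of $A$ divides $R$. By Lemma 4.1(2) at $x$ and Rouché's theorem, $R$ has at most $2n-2$ zeros in $\mathbb D$ for large $j$. So $N\le2n-2\le N_0$.

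Lemma 4.1 therefore applies to the minimal pair $(p,\chi)$ of $G_\theta$. It has degree $s<n\le N$ and satisfies (A3). Write the characteristic polynomial of $A$ as $\chi\phi$, where $\deg\phi=N-s\ge1$.

A change of basis preserves the loss and the signature of its Hessian, so we may put $\theta$ in controllable canonical form. In that form, the coefficients of the numerator and denominator of $G_\theta$ are free affine coordinates. Take polynomials $u,v$ with $\deg u\le N-s$, $u(0)=0$ and $\deg v<N$. Consider the two-parameter family

$$\frac{p(\tilde\phi+\tau u)+\tau'v}{\tilde\chi(\tilde\phi+\tau u)}=G_\theta+\frac{\tau'v}{\tilde\chi(\tilde\phi+\tau u)}.$$

The loss is constant on the line $\tau'=0$. If the Hessian were positive semidefinite, the mixed derivative would therefore vanish:

$$\big[R,\ uv/(\tilde\chi\tilde\phi^2)\big]=0.$$

This also holds for $u=\tilde\phi$, because $\theta$ is critical. The resulting products $uv$ span all polynomials of degree less than $2N-s$. By (2), $\chi\phi^2\mid R$, which contradicts (A3). So $\theta$ is a strict saddle. ∎
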